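# On the Separation between Diffusion Models and Classification in Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models appear to acquire features that supervised networks miss, and Han et al. (2025) conjectured that denoising picks up even rare and weak ones. We prove this for a two-layer quadratic denoiser with a skip connection. In polynomial time, gradient descent from random initialization gives every feature its own neuron. Two separations follow. The first is computational. On an isotropic distribution, the denoiser exposes all latent features in polynomial time, while gradient descent on the population logistic loss stalls for time $\exp(\Omega(d^{1/4}))$ for every smooth architecture with polynomially bounded derivatives that starts from zero output. The second concerns robustness. On data with shapes and textures, the trained diffusion classifier follows the shape and has adversarial radius of optimal order, while the supervised quadratic network follows the texture and has arbitrarily small radius.

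## 1 Introduction

Diffusion models (Ho et al., 2020) are trained only to remove noise, yet they are also good at recognition. Comparing the denoising errors of class-conditional models gives a competitive classifier (Li et al., 2023). In experiments, this classifier prefers shape to texture (Jaini et al., 2024), resists adversarial perturbations (Chen et al., 2024a) and avoids spurious correlations (Li et al., 2025).

Han et al. (2025) initiated a comparison of the two training objectives through feature learning. For a quadratic network on images with one signal patch and one noise patch, they exhibit a stationary point of the denoising loss at which signal and noise are learned in the ratio $\Theta(n\cdot\mathrm{SNR}^2)$. Classification retains only one of the two. At that stationary point, however, every neuron responds to both class signals at the same order, and no downstream guarantee is given. They close by suggesting that denoising also learns rare and weak features, with consequences for robustness and distribution shift. This leaves open

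> *whether gradient descent on the denoising loss finds features that supervised training does not, and whether a classifier built on them is provably better.*

We answer both parts affirmatively.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Contracting a symmetric third-order tensor $T$ with one vector gives the matrix $T[x]$. Contracting it with two vectors or with a matrix gives the vector $T[x,z]$ or $T[A]$. The size parameter $\Gamma$ is fixed in Condition 3.1. Both $a\lesssim b$ and $a=O^*(b)$ mean $\|a\|\le\Gamma^{O(1)}b$, with an absolute exponent that does not depend on the constant $C$ of that condition.

### 1.1 Our main results

We keep the quadratic activation and tied weights of Han et al. (2025). We add a skip connection, center the hidden units, and share one weight matrix across all noise levels. Section 2 explains these changes.

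**Theorem 1.1 (Informal).**

- **Feature learning.** *Gradient descent on the denoising loss assigns a separate neuron to every feature. The running time is polynomial in the problem size, including the inverse frequency and inverse norm of each feature.*
- **Computational separation.** *There is a distribution with identity covariance on which the denoiser reveals every latent feature after $\mathrm{poly}(d)$ steps, and the label is the parity of the number of firing neurons. Population gradient descent on the logistic loss, started from zero output, makes no progress for time $\exp(\Omega(d^{1/4}))$. This holds for smooth networks of any polynomial width, and for networks of any depth and activation whose first layer has width at most $d/10^4$.*
- **Robustness separation.** *For every small $\rho$ there is a distribution on which the supervised quadratic network is fooled by perturbations of norm $\sqrt2\rho$. The diffusion classifier trained on the same samples withstands all perturbations of norm $1/3$. No classifier can withstand norm $0.71$.*

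To our knowledge, these are the first separations of either kind between gradient-trained denoisers and supervised networks.

### 1.2 Related work

**Feature learning in diffusion models.** Shah et al. (2023) learn Gaussian mixtures with the denoising objective, using a warm start when there are more than two components. Zhang et al. (2025) describe local minimizers of ReLU denoisers. Bardone et al. (2026) obtain sample thresholds for weak recovery by a single neuron. Wang (2026) compares gradient learners with frozen-feature and kernel denoisers. Wu and Cao (2026) show that a softmax denoiser of superpolynomial width, trained on one Gaussian, eventually specializes to individual samples. Our focus is the comparison with supervised training on downstream tasks.

**Generative classifiers and pretraining.** Chen et al. (2024b) certify a radius for a given denoiser, without analyzing its training. Li et al. (2025) support their experiments with a linear Gaussian model. Pan et al. (2023) show that masked reconstruction captures all features of the multi-view data of Allen-Zhu and Li (2023). The closest computational separation is due to Jones-McCormick et al. (2025), who obtain an exponential benefit from PCA pretraining for one neuron trained by spherical SGD. In our example the covariance carries no information, and the lower bound covers broad classes of architectures.

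**Proof techniques.** The picture of neurons racing for orthogonal directions and being matched greedily is not ours. It appears in Ren et al. (2025) for Gaussian additive models and in Yarotsky et al. (2026) for diagonal tensors at vanishing initialization, following the deflation analysis of Ge et al. (2021). We prove the version that denoising requires, with a data-dependent metric, an inexact target and polynomial step size. Our lower bounds build on gradient starvation (Pezeshki et al., 2021), the hardness of parities for gradient methods (Shalev-Shwartz et al., 2017; Abbe and Sandon, 2018), and the hidden-direction method of Diakonikolas et al. (2017).

## 2 Problem setting

We use two data models. The first extends that of Han et al. (2025) to many features. In the second, features are added together inside one patch and buried in noise.

**Definition 2.1 (Patch data).** Fix finitely many pairwise orthogonal *features* in $\mathbb R^d$, and let $\Pi_\mu$ project onto their span. An image has $P$ patches $x^{(1)},\dots,x^{(P)}$. Each patch is either a feature or an independent noise vector $\xi\sim\mathcal N(0,\sigma_\xi^2(I-\Pi_\mu))$. The labels $y\in\{\pm1\}$ and the placement of the patches follow any rule that does not depend on the noise vectors.

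**Definition 2.2 (Superposed data).** Images are i.i.d. single patches $x=\sum_{k=1}^Ks_ke_k+\xi$. The $e_k$ are orthonormal and $\xi$ is orthogonal to them. The variables $s_1,\dots,s_K,\xi$ are independent with mean zero, $\mathbb Es_k^3>0$ and $\mathbb E\xi^{\otimes3}=0$.

Each separation uses a special case.

**Definition 2.3 (Shape–texture data).** Let $\rho\le10^{-4}$, $K\ge100/\rho^2$ and $n\ge10^6K\log K$. Class $y$ has a *texture* $\mu_{y,0}$ of norm $\rho$ and *shapes* $\mu_{y,1},\dots,\mu_{y,K}$ of norm one, all orthogonal. An image is $(\mu_{y,0},\mu_{y,k},\xi)$, with $y$ and $k\in[K]$ uniform and $\sigma_\xi^2d=1$.

**Definition 2.4 (Hidden parity data).** Let $d=K^4$ and let $U=[e_1,\dots,e_K]$ be a uniformly random orthonormal frame. Draw $B_k\sim\mathrm{Bernoulli}(1/4)$, $g_k\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I-UU^\top)$ independently. Set
$$s_k=\sqrt{1-K^{-2}}\,\frac{4B_k-1}{\sqrt3}+\frac{g_k}{K},\qquad x=Us+\xi,\qquad y=(-1)^{\sum_kB_k}.$$
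Then $x$ has mean zero and identity covariance.

**Neural network functions.** The **diffusion model** maps each noisy patch $z=x+\sigma\zeta$, with $\zeta\sim\mathcal N(0,I)$, to
$$f(W,z,\sigma)=\sum_{r=1}^m\Big(\langle w_r,z\rangle^2-w_r^\top(\sigma^2I+\Sigma_0)w_r\Big)w_r .$$
For patch data $\Sigma_0=0$. For superposed data $\Sigma_0$ is the empirical second moment, so each unit has its batch mean subtracted. The output estimates $x$. Equivalently, the noise is predicted by $(z-f)/\sigma$, which has a skip connection.

Han et al. (2025) use uncentered units and output the noise directly. The term that drives learning in their loss is then a multiple of $\sum_r\|w_r\|^2\langle w_r,\bar x\rangle$, where $\bar x$ is the mean patch. On centered data, $W=0$ is therefore a global minimizer of their loss. The skip connection exposes third moments, and centering removes this term from the loss.

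For **classification** we use their network unchanged:
$$F=F_{+1}-F_{-1},\qquad F_y(x)=\frac1m\sum_{r=1}^m\sum_{p=1}^P\langle w_{y,r},x^{(p)}\rangle^2 .$$

**Training objectives and algorithm.** Let $\nu$ be a distribution of noise levels, with $\nu_2=\mathbb E\sigma^2$ and $\nu_4=\mathbb E\sigma^4$. The denoising loss is
$$L(W)=\frac1{6nP}\sum_{i,p}\ell_W(x_i^{(p)}),\qquad \ell_W(x)=\mathbb E_{\sigma\sim\nu,\zeta}\|f(W,x+\sigma\zeta,\sigma)-x\|^2 .$$
Weighting the levels by $\sigma^{-2}$ gives the DDPM loss up to a constant factor. Classification minimizes $L_S=\frac1n\sum_i\log(1+e^{-y_iF(x_i)})$. Both use gradient descent with step size $\eta$ from independent $\mathcal N(0,\sigma_0^2I)$ neurons. Iteration $j$ corresponds to *time* $t=\eta j$.

Given denoisers $W_{\pm1}$ trained on the two classes, the **diffusion classifier** returns the label $y$ that minimizes $\mathcal E_y(x)=\sum_p\ell_{W_y}(x^{(p)})$.

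## 3 Main results

We describe a training set by $N$ *components*, each with a direction $e_k$ and two coefficients.

- For patch data, the components are the distinct training patches. If the $k$-th has norm $\rho_k$, direction $e_k$ and relative frequency $p_k$, set
$$c_k=p_k\rho_k^3,\qquad\lambda_k=p_k\rho_k^4+4\nu_2p_k\rho_k^2+2\nu_4 .$$
- For superposed data, $N=K$ and
$$c_k=\mathbb Es_k^3,\qquad\lambda_k=\mathrm{Var}(s_k^2)+4\nu_2\mathbb Es_k^2+2\nu_4 .$$

In both cases let $\kappa_k=c_k/\lambda_k$.

**Condition 3.1.** Let $C$ be a large absolute constant, and let $\Gamma$ exceed a large absolute constant.

1. The accuracy satisfies $\varepsilon\le\Gamma^{-C}$, and $\Gamma^{-1}\le\nu_4\le\Gamma$.
2. For patch data, $nP$ and the number of features are at most $\Gamma$. The feature norms and $\sigma_\xi\sqrt d$ lie in $[\Gamma^{-1},\Gamma]$, and $d\ge\varepsilon^{-7}$.
3. For superposed data, $d\le\Gamma$, $\mathbb E\|x\|^8\le\Gamma$, $\min_k\mathbb Es_k^3\ge\Gamma^{-1}$ and $n\ge\varepsilon^{-7}$.
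4. The width satisfies $N+2\log_2\Gamma\le m\le\Gamma$.
5. The initialization and step size satisfy $\sigma_0\le\varepsilon^3/d$ and $\eta\le\sigma_0^4$.

No relation between $n$ and the signal-to-noise ratio is imposed on patch data, and a feature may occur only once. The diffusion noise may have a much larger norm than every patch. Set $t_1=\Gamma^{45}/\sigma_0$ and $t_2=\Gamma^{50}/\sigma_0$. We have not optimized any exponent.

**Theorem 3.1 (Diffusion model).** *Under Condition 3.1, with probability $1-O(1/\Gamma)$ there are distinct neurons $r(1),\dots,r(N)$ such that, for $t_1\le t\le t_2$,*
$$w_{r(k)}=\kappa_k^{1/3}e_k+O^*(\varepsilon^2)\ \text{ for all }k,\qquad w_r=O^*(\varepsilon^2)\ \text{ for all other }r.$$
*For all $t_1\le t\le\eta^{-1/3}$, we have $\sum_rw_r^{\otimes3}=\sum_k\kappa_ke_k^{\otimes3}+O^*(\varepsilon^2)$, and $L$ is within $O^*(\varepsilon^4)$ of its infimum over all widths.*

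On patch data, the network therefore reconstructs, on average, the fraction
$$\phi_k=\kappa_k\rho_k=\Big(1+\frac{4\nu_2}{\rho_k^2}+\frac{2\nu_4}{p_k\rho_k^4}\Big)^{-1}\tag{1}$$
of patch $k$. This fraction does not depend on any other feature. At a single noise level, it is of constant order exactly when $\sigma=O(p_k^{1/4}\rho_k)$.

For a test image $x$, let $A_y(x)$ be the total squared norm of those feature patches of $x$ that occur at least once in the training images of class $y$. Let $\rho_{\min}$ be the minimum of the feature norms and $\sigma_\xi\sqrt d/2$.

**Theorem 3.2 (Diffusion classifier).** *Train one denoiser per class on patch data under Condition 3.1, up to a time in $[t_1,t_2]$. Suppose $\nu_4\le\chi^2\rho_{\min}^4/(nP^2)$ for some $\chi\in[1/\Gamma,1/100]$. Let $x$ be any arrangement of features and fresh noise patches. With probability $1-O(1/\Gamma)$, the following hold for $y=\pm1$.*

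1. *$\big|\mathcal E_y(x)-\|x\|^2+A_y(x)\big|\le5\chi A_y(x)+\chi\rho_{\min}^2$.*
2. *If $A_y(x)>0$ and $A_{-y}(x)\le A_y(x)/4$, the diffusion classifier returns $y$ on the ball around $x$ of radius $\frac16\rho_{\min}^{1/2}A_y(x)^{1/4}$.*
3. *The label maximizing the normalized quadratic head*
$$\widetilde F_y(x)=\sum_{r,p}\frac{\langle w_{y,r},x^{(p)}\rangle^2}{\|w_{y,r}\|^2+\varepsilon^2}$$
*equals $y$ on the ball of radius $\big(\sqrt{A_y(x)}-\sqrt{A_{-y}(x)}\big)/\sqrt2-\sqrt\varepsilon$, whenever this number is positive.*

The test image need not follow the training distribution. By part 1, each feature votes with its squared norm, whatever its frequency. A spurious feature that has appeared in both classes casts two nearly equal votes, which cancel.

When $A_{-y}(x)=0$, the radius in part 3 is optimal in general, up to $\sqrt\varepsilon$. Indeed, substituting features of the other class with the same norms moves $x$ by $\sqrt{2A_y(x)}$.

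**Theorem 3.3 (Classification learns the shortcut).** *Train $F$ on shape–texture data under Condition 3.1. With probability $1-O(1/K)$, the following hold for all $t\le e^{1/\sigma_0}$.*

1. *Every neuron is within $\varepsilon$ of the span of the two textures.*
2. *$L_S\le0.1$ once $t\ge t_1$.*
3. *Whenever $L_S\le0.1$, the network assigns label $y$ to $(\mu_{y,0},\mu,\xi)$ for every shape $\mu$ of either class and every noise patch with $\|\xi\|^2\le2$.*

The next theorem is not tied to the quadratic network. Call an absolutely continuous curve $\Theta(t)$ a *descent path* for a loss $\mathcal L$ if
$$\mathcal L(\Theta(t))\le\mathcal L(\Theta(0))-\tfrac12\int_0^t\|\dot\Theta\|^2\quad\text{for all }t.$$
Gradient flow is a descent path. So is linearly interpolated gradient descent whose step sizes do not exceed the inverse smoothness, with $t$ the sum of the step sizes.

**Theorem 3.4 (Classification stalls).** *Take hidden parity data with $K$ large. Let $F(\Theta,x)$ be a model, chosen and initialized independently of $U$, with $F(\Theta(0),\cdot)=0$. Let $\Theta(t)$ be a descent path for its population logistic loss $\mathcal L$. Assume one of the following.*

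*(a) For $\|\Theta-\Theta(0)\|\le1$, the model is $C^3$ in $\Theta$ and its derivatives of orders one to three have norm at most $B(x)$. Here $\mathbb EB^2\le2^{K/4}$, both under $\mathcal N(0,I)$ and under the data distribution.*

*(b) $\Theta=(\theta,W)$ and $F=g(\theta,Wx)$ for an arbitrary measurable $g$. The matrix $W$ has at most $d/10^4$ rows and initial entries i.i.d. $\mathcal N(0,\sigma_1^2)$, with $\sigma_1\ge2^{-K/8}$.*

*Then, with probability $1-2^{-\Omega(K)}$,*
$$\mathcal L(\Theta(t))\ge\log2-2^{-K/4}\qquad\text{for all }t\le2^{K/20}.$$
*In case (b), the test error also stays at least $1/2-2^{-K/2}$.*

Since $K=d^{1/4}$, case (a) allows any polynomial bound on the derivatives. Case (b) includes ReLU networks of any depth. Every model can be made to start at zero by subtracting its initial output (Chizat et al., 2019).

**Denoising succeeds where classification fails.** The two corollaries below are the counterparts of Theorems 3.4 and 3.3.

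**Corollary 3.5 (Computational separation).** *On hidden parity data, take $m=2K$ and $\sigma=1$. With $\mathrm{poly}(d)$ unlabeled samples and $\mathrm{poly}(d)$ gradient steps, the denoiser satisfies, with probability $1-O(1/d)$,*
$$\mathbb P_x\Big(\{r:\langle w_r,x\rangle>\tfrac12\}=\{r(k):B_k=1\}\Big)\ge1-2^{-\Omega(K)}.$$
*This remains true if the initial output of the denoiser is subtracted throughout training.*

Thus $y$ is the parity of the number of firing neurons. A table indexed by that number has $K+1$ relevant entries, so $O(K)$ labeled examples give expected error $0.01$. By the last sentence of the corollary, both sides of the separation may start from zero output.

**Corollary 3.6 (Robustness separation).** *On shape–texture data with $K=\lceil100/\rho^2\rceil$, train one denoiser per class at the noise level $\sigma=(400K)^{-1/4}$, under Condition 3.1 and up to a time in $[t_1,t_2]$. With probability $1-O(1/K)$, the diffusion classifier returns the class of the shape in a test image under every perturbation of norm at most $1/3$. This holds whichever texture the image carries.*

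By Theorem 3.3, the supervised network errs when shape and texture disagree. Swapping the texture, a perturbation of norm $\sqrt2\rho$, therefore fools it. Images of opposite classes with the same noise patch are at distance $\sqrt{2+2\rho^2}$, so no classifier has radius $0.71$ at both.

## 4 Proof overview

### 4.1 Diffusion model

The loss is a strongly convex quadratic function of $T=\sum_rw_r^{\otimes3}$. In both data models, the cubes $e_k^{\otimes3}$ are approximate eigenvectors of its Hessian, and its linear term is approximately $\sum_kc_ke_k^{\otimes3}$. This leads to
$$\frac{d}{dt}\langle w_r,e_k\rangle\approx\gamma_k(t)\langle w_r,e_k\rangle^2,$$
where $\gamma_k$ is the part of $c_k$ that has not yet been fitted.

**First stage.** While $\gamma_k=c_k$, a positive coordinate would blow up at time $1/(c_k\langle w_r(0),e_k\rangle)$. Random initialization separates these times by polynomial gaps. One coordinate of one neuron therefore escapes while its competitors remain near their initial scale.

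**Second stage.** The escaping neuron saturates and drives $\gamma_k$ to zero. This freezes coordinate $k$ of every other neuron and leaves the other $\gamma_l$ unchanged. The main difficulty is to keep the large neurons aligned during the long wait for weak features. We use the fact that a transverse displacement changes $T$ only off the diagonal, up to third order, while the unfitted residual is diagonal.

### 4.2 Classification

In classification, all patches of an image share one loss derivative. Once the texture fits the labels, the growth of the shapes stops as well. Comparing the two growth exponents proves Theorem 3.3.

For hidden parity, the correlation between the label and any fixed function of $x$ is exponentially small. This makes the loss exponentially flat from below near initialization. A descent path cannot travel a distance $R$ in time $t$ without lowering the loss by $R^2/(2t)$, which proves Theorem 3.4.

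## 5 Conclusion

In the models studied here, denoising gives each feature its own residual, which persists until that feature is learned. Classification offers a single residual per image. This difference produces an exponential gap in training time and an unbounded gap in robust radius.

The results have limits. The positive theorems require nearly orthogonal features and our centered, skip-connected version of the quadratic network. They concern representations and make no claim about sample quality. Theorem 3.4 concerns population gradients from zero output, and does not cover every stochastic or adaptive optimizer.

## References

- E. Abbe and C. Sandon. Provable limitations of deep learning. arXiv:1812.06369, 2018.
- M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.
- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
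- L. Bardone, C. Merger and S. Goldt. A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901, 2026.
- H. Chen et al. Robust classification via a single diffusion model. ICML, 2024a.
- H. Chen et al. Your diffusion model is secretly a certifiably robust classifier. arXiv:2402.02316, 2024b.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- R. Ge, Y. Ren, X. Wang and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. arXiv:2106.06573, 2021.
- A. Han, W. Huang, Y. Cao and D. Zou. On the feature learning in diffusion models. ICLR, 2025.
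- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
- P. Jaini, K. Clark and R. Geirhos. Intriguing properties of generative classifiers. ICLR, 2024.
- T. Jones-McCormick, A. Jagannath and S. Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. arXiv:2502.16849, 2025.
- A. C. Li, M. Prabhudesai, S. Duggal, E. Brown and D. Pathak. Your diffusion model is secretly a zero-shot classifier. ICCV, 2023.
- A. C. Li, A. Kumar and D. Pathak. Generative classifiers avoid shortcut solutions. ICLR, 2025.
- J. Pan, P. Zhou and S. Yan. Towards understanding why mask reconstruction pretraining helps in downstream tasks. ICLR, 2023.
- M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. NeurIPS, 2021.
- Y. Ren, E. Nichani, D. Wu and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
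- K. Shah, S. Chen and A. Klivans. Learning mixtures of Gaussians using the DDPM objective. NeurIPS, 2023.
- S. Shalev-Shwartz, O. Shamir and S. Shammah. Failures of gradient-based deep learning. ICML, 2017.
- R. Wang. Denoising is Stein: Moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.
- L. Wu and Y. Cao. Understanding generalization and memorization in diffusion models through feature learning. arXiv:2612.49947, 2026.
- D. Yarotsky, E. Golikov and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.
- Z. Zhang et al. Generalization of diffusion models arises with a balanced representation space. arXiv:2512.20963, 2025.

## A Preliminary lemmas

Set $G=\Gamma^5$, so that $t_1=G^9/\sigma_0$ and $t_2=G^{10}/\sigma_0$. Because $C$ is large, any fixed positive power of $\varepsilon$ absorbs the factors hidden in $O^*$.

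**Lemma A.1.** *Order the noise patches of the training set, followed by those of one test image. With probability $1-O(1/\Gamma)$, each has squared norm in $[\frac12,2]\cdot\sigma_\xi^2d$, and its projection onto the span of the earlier ones is $O^*(d^{-1/2})$.*

*Proof.* The first claim is chi-square concentration. There are at most $2\Gamma$ noise patches, and each projection has expected squared norm at most $2\Gamma\sigma_\xi^2\le2\Gamma^3/d$. Markov's inequality and a union bound give the second claim. ∎

For patch data, we now replace the directions $e_k$ by their Gram–Schmidt orthonormalization, taken jointly over both classes. This fixes the feature directions and moves the others by $O^*(d^{-1/2})=O^*(\varepsilon^{7/2})$. It therefore does not affect Theorem 3.1. In both data models, $c_k,\lambda_k\in[1/G,G]$.

Let $H$ be the span of the training patches for patch data, and $H=\mathbb R^d$ for superposed data. Thus $\dim H\le\Gamma$. Write $w_r=u_r+v_r$ with $u_r\in H$ and $v_r\perp H$, and let $V=(v_r)_r$. Define
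$$\tau_{rk}=\frac1{c_k\langle w_r(0),e_k\rangle},\qquad\Delta=\frac{G^{-14}}{\sigma_0}.$$

**Lemma A.2.** *With probability $1-O(1/\Gamma)$, the following hold:*

- *$\|u_r(0)\|\le G^2\sigma_0$ and $\|V(0)\|^2\le G^3\sigma_0^2d$;*
- *$|\langle w_r(0),e_k\rangle|\ge G^{-9}\sigma_0$ and $G^{-3}\le\sigma_0|\tau_{rk}|\le G^8$;*
- *the numbers $\tau_{rk}$ differ pairwise by at least $\Delta$.*

*Proof.* The first item is Markov's inequality. The variables $b_{rk}=1/(\sigma_0\tau_{rk})\sim\mathcal N(0,c_k^2)$ are independent, with densities at most $G/2$. By a union bound over at most $G^4$ events, they are at distance at least $G^{-8}$ from zero and from each other, except with probability $G^{-3}$. The first item gives $|b_{rk}|\le G^3$. The other two items follow. ∎

The *greedy matching* scans the pairs $(r,k)$ with $\tau_{rk}>0$ in increasing order. It accepts a pair if neither member is already matched. For an accepted pair set $\tau_r=\tau^k=\tau_{rk}$. For unmatched neurons and components these times are $\infty$. Every rejected pair with $\tau_{rk}>0$ satisfies
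$$\tau_{rk}\ge\min(\tau_r,\tau^k)+\Delta.\tag{2}$$

**Lemma A.3.** *With probability at least $1-1/\Gamma$, every component is matched.*

*Proof.* Delete component $k$ and run the procedure. At least $m-N+1$ neurons remain unmatched, and this set is independent of $(\tau_{rk})_r$. If $k$ is unmatched in the full instance, the two matchings coincide, and all these neurons have $\tau_{rk}<0$. A union bound gives failure probability at most $N2^{N-m-1}\le1/\Gamma$. ∎

## B Classification

### B.1 Shortcut learning: proof of Theorem 3.3

By Chernoff's bound and Lemma A.1, the following hold with probability $1-O(1/K)$. Each class has between $n/3$ and $2n/3$ images. Each shape occurs between $n/(4K)$ and $n/K$ times. The noise patches satisfy $\|\xi_i\|^2\le2$ and $\|\sum_i\xi_i\xi_i^\top\|_{\rm op}\le3$. Consequently
$$S=\sum_i\sum_{p=2,3}x_i^{(p)}x_i^{(p)\top}\quad\text{satisfies}\quad\|S\|_{\rm op}\le n/K.$$
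Let $\Psi_y=\frac1m\sum_r\langle w_{y,r},\mu_{y,0}\rangle^2$. Gaussian tail and density bounds give $\|w_{y,r}(0)\|\le2\sigma_0\sqrt d$ and $\Psi_y(0)\ge\sigma_0^3$ with probability $1-O(1/\Gamma)$.

Put $\alpha_i=1/(1+e^{y_iF(x_i)})$ and $h=2\eta/(nm)$. One step is
$$w_{y,r}\leftarrow w_{y,r}+h\sum_i\alpha_i\,yy_i\sum_p\langle w_{y,r},x_i^{(p)}\rangle x_i^{(p)} .$$
Let $a_y=h\rho^2\sum_{i:y_i=y}\alpha_i\le2\eta$. The step multiplies $\langle w_{y,r},\mu_{y,0}\rangle$ by $1+a_y$ and $\langle w_{-y,r},\mu_{y,0}\rangle$ by $1-a_y$. Let $w^\perp$ be the part of a neuron orthogonal to both textures. Its norm grows by a factor of at most $1+h\|S\|_{\rm op}\max_i\alpha_i$.

We prove $\|w^\perp\|\le\varepsilon$ for all neurons by induction. While this holds, every image with texture $\mu_{y,0}$, any shape, and $\|\xi\|^2\le2$ satisfies
$$|yF(x)-\Psi_y|\le3\varepsilon^2+4\sigma_0^2d\le\tfrac14.\tag{3}$$
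Hence the $\alpha_i$ within a class differ by a factor of at most $e^{1/2}<2$, and $\max_i\alpha_i\le\frac6n\sum_i\alpha_i$. It follows that
$$h\|S\|_{\rm op}\max_i\alpha_i\le\frac{6(a_1+a_{-1})}{K\rho^2}\le\frac{a_1+a_{-1}}{16}\le\frac18\log\big((1+a_1)(1+a_{-1})\big).$$
Multiplying over the steps gives
$$\|w^\perp\|\le2\sigma_0\sqrt d\,\big(\Psi_1\Psi_{-1}/\sigma_0^6\big)^{1/16}.\tag{4}$$

By (3), $a_y\le2\eta e^{1/4-\Psi_y}$. One step therefore increases $\Psi_y$ by at most $3a_y\Psi_y\le8\eta e^{-\Psi_y/2}$, and increases $e^{\Psi_y/2}$ by at most $8\eta$. Thus $e^{\Psi_y/2}\le2+8t$, and $\Psi_y\le4/\sigma_0$ for $t\le e^{1/\sigma_0}$. Now (4) gives $\|w^\perp\|\le4\sqrt{\sigma_0d}<\varepsilon$. This closes the induction and proves part 1.

While $\Psi_y\le4$, the $\alpha_i$ of class $y$ are bounded below by a constant, so $a_y\ge\Gamma^{-O(1)}\eta$. The nondecreasing quantity $\Psi_y$ therefore exceeds $4$ after time $O^*(\log(1/\sigma_0))\le t_1$. Part 2 follows from (3).

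If $L_S\le0.1$, each class contains an image with loss at most $0.3$, and hence with margin at least $1$. By (3), $\Psi_y\ge3/4$ for both classes. Applying (3) to the test image proves part 3. ∎

### B.2 Hidden parity: proof of Theorem 3.4

**Lemma B.1.** *For hidden parity data with $K$ large, the following hold.*

1. *If $\Pi$ is an orthogonal projection with $\|\Pi U\|_{\rm op}\le1/7$, then $\mathbb E\big|\mathbb E[y\mid\Pi x]\big|\le2^{-K/2}$.*
2. *Every fixed vector-valued function $g$ satisfies $\mathbb E_U\|\mathbb E[yg(x)]\|^2\le2^{1-K}\,\mathbb E_{x\sim\mathcal N(0,I)}\|g(x)\|^2$.*

*Proof.* Work in $L^2(\mathcal N(0,I))$. By independence, $\mathbb E[yg(x)]=\langle\psi_U,g\rangle$, where $\psi_U(x)=\prod_k\psi(\langle e_k,x\rangle)$. Here $\psi$ is the density of the signed measure $\mathbb E[(-1)^{B_1}\mathbb 1(s_1\in\cdot)]$ with respect to $\mathcal N(0,1)$. It is bounded.

Let $h_i$ be the orthonormal Hermite polynomials. Mehler's formula gives the coefficients of $\psi$ as
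$$a_i=(1-K^{-2})^{i/2}\,\mathbb E\big[(-1)^{B_1}h_i\big((4B_1-1)/\sqrt3\big)\big].$$
Thus $a_0=1/2$. Cramér's inequality $|h_i(u)|\le1.09e^{u^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17) gives $|a_i|\le3(1-K^{-2})^{i/2}$.

Identify the degree-$j$ Hermite space isometrically with symmetric $j$-tensors. The degree-$j$ part of $\psi_U$ is $U^{\otimes j}A_j$ for a tensor $A_j$ on $\mathbb R^K$ that does not depend on $U$. Moreover,
$$\Phi(z):=\sum_j\|A_j\|^2z^j=\Big(\sum_ia_i^2z^i\Big)^K .$$
The bounds on $a_i$ give $\Phi(1/37)\le(\frac14+\frac9{36})^K=2^{-K}$ and $\Phi(1)\le(3K)^{2K}$.

Gaussian conditional expectation given $\Pi x$ acts on degree $j$ as $\Pi^{\otimes j}$. It therefore maps $\psi_U$ to a function of squared norm at most $\Phi(\|\Pi U\|_{\rm op}^2)\le2^{-K}$. Testing against functions of $\Pi x$ bounded by one proves part 1.

For an independent frame $U'$, we have $|\langle\psi_U,\psi_{U'}\rangle|\le\Phi(\|U^\top U'\|_{\rm op})$. Each entry of $U^\top U'$ exceeds $1/(37K)$ in absolute value with probability at most $2e^{-d/(2\cdot37^2K^2)}$. Since $d=K^4$,
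$$\mathbb E\langle\psi_U,\psi_{U'}\rangle^2\le4^{-K}+(3K)^{4K}\cdot2K^2e^{-K^2/2738}\le2\cdot4^{-K}.$$
The left side is the squared Hilbert–Schmidt norm of the operator $\mathbb E_U[\psi_U\otimes\psi_U]$. Its operator norm is thus at most $2^{1-K}$. Applying this to each coordinate of $g$ proves part 2. ∎

*Proof of Theorem 3.4.* Suppose $\mathcal L\ge\log2-\delta$ on the closed ball of radius $R$ around $\Theta(0)$. If the path first reaches the boundary at time $t$, then
$$R^2\le t\int_0^t\|\dot\Theta\|^2\le2t\delta,$$
because $\mathcal L(\Theta(0))=\log2$. It therefore suffices to find such a ball with $\delta\le2^{-K/4}$ and $R^2/(2\delta)\ge2^{K/20}$.

*Case (a).* Let $J(\Theta)=\mathbb E[yF(\Theta,x)]$. Convexity of the logistic loss gives $\mathcal L\ge\log2-J/2$. Apply Lemma B.1(2) to the gradient and Hessian of $F$ at $\Theta(0)$. By Markov's inequality, their correlations with $y$ both have norm at most $2^{-K/4}$, except with probability $4\cdot2^{-K/4}$. For $R=2^{-3K/16}$, Taylor's theorem gives
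$$|J|\le2^{-K/4}(R+R^2/2)+2^{K/8}R^3/6\le2\cdot2^{-K/4}R$$
on the ball. We may take $\delta=2^{-K/4}R$, for which $R^2/(2\delta)=2^{K/16-1}$.

*Case (b).* We use the following bounds of Davidson and Szarek (2001, Theorem II.13). For an $a\times b$ standard Gaussian matrix with $a\le b$, the largest singular value is at most $\sqrt a+\sqrt b+u$ and the smallest is at least $\sqrt b-\sqrt a-u$. Each bound fails with probability at most $e^{-u^2/2}$.

With $u=\sqrt d/100$, we obtain $\|W(0)U\|_{\rm op}\le0.03\sigma_1\sqrt d$ and $s_{\min}(W(0))\ge0.98\sigma_1\sqrt d$. Take $R=0.09\sigma_1\sqrt d$. Throughout the ball, the projection $\Pi$ onto the row space of $W$ satisfies
$$\|\Pi U\|_{\rm op}\le\frac{\|WU\|_{\rm op}}{s_{\min}(W)}\le\frac{0.12}{0.89}<\frac17 .$$
By Lemma B.1(1), $q=\mathbb E[y\mid Wx]$ satisfies $\mathbb E|q|\le2^{-K/2}$. Any function of $Wx$ has test error at least $(1-\mathbb E|q|)/2$. Its logistic loss is at least the conditional entropy of $y$, which is at least $(1-\mathbb E|q|)\log2$ by concavity. We may take $\delta=2^{-K/2}$, for which $R^2/(2\delta)\ge2^{K/4}$. ∎

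## C Diffusion model

### C.1 Derivation of loss function and gradient

Let $T=\sum_rw_r^{\otimes3}$. Then
$$f(W,x+\sigma\zeta,\sigma)=T[xx^\top-\Sigma_0]+2\sigma T[x,\zeta]+\sigma^2T[\zeta\zeta^\top-I].$$
The three terms have Hermite degrees zero, one and two in $\zeta$. Therefore
$$\ell_W(x)=\|T[xx^\top-\Sigma_0]-x\|^2+4\nu_2\|T[x]\|^2+2\nu_4\|T\|^2.\tag{5}$$
Let $\widehat{\mathbb E}$ average over training patches. Define a self-adjoint operator $Q$ on symmetric tensors, and a symmetric tensor $M$, by
$$\langle T,QT\rangle=\widehat{\mathbb E}\|T[xx^\top-\Sigma_0]\|^2+4\nu_2\widehat{\mathbb E}\|T[x]\|^2+2\nu_4\|T\|^2,\qquad\langle M,T\rangle=\widehat{\mathbb E}\langle T[xx^\top-\Sigma_0],x\rangle .$$
Then
$$L=\tfrac16\langle T,QT\rangle-\tfrac13\langle M,T\rangle+\text{const},\qquad-\nabla_{w_r}L=(M-QT)[w_r,w_r].$$
Split the symmetric tensors orthogonally as $\mathcal S_0\oplus\dots\oplus\mathcal S_3$, where $\mathcal S_i$ has exactly $i$ indices in $H^\perp$.

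**Lemma C.1.** *With probability $1-O(1/\Gamma)$, we have $G^{-1}\preceq Q\preceq G$, $M\in\mathcal S_0$, $Q\mathcal S_i\subset\mathcal S_i$ for each $i$, and*
$$Qe_k^{\otimes3}=\lambda_ke_k^{\otimes3}+O^*(\varepsilon^3),\qquad M=\sum_kc_ke_k^{\otimes3}+O^*(\varepsilon^3).\tag{6}$$

*Proof.* In both models $Q\succeq2\nu_4$.

For patch data, (6) holds without error if each patch is replaced by $\rho_ke_k$. By Lemma A.1, this replacement changes $Q$ and $M$ by $O^*(d^{-1/2})$. The bound $\|x\|\le2\Gamma$ gives $Q\preceq G$. Since the patches lie in $H$, we have $M\in\mathcal S_0$. For $x\in H$, each of the maps $T\mapsto T[x,x]$ and $T\mapsto T[x]$ sends different $\mathcal S_i$ to orthogonal subspaces. Hence $Q\mathcal S_i\subset\mathcal S_i$.

For superposed data, only $\mathcal S_0$ is nonzero. Let $\Sigma=\mathbb Exx^\top$. Independence and zero means give
$$\mathbb E[(s_k^2-\mathbb Es_k^2)(xx^\top-\Sigma)]=\mathrm{Var}(s_k^2)e_ke_k^\top,\qquad\mathbb E[s_kx]=(\mathbb Es_k^2)e_k,\qquad\mathbb Ex^{\otimes3}=\sum_kc_ke_k^{\otimes3}.$$
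So (6) holds without error for the population versions of $Q$ and $M$, and the population $Q$ has norm $O(\Gamma)$. By Chebyshev's inequality, the empirical moment tensors of orders one to four are within $\Gamma/\sqrt n$ of their means, except with probability $4/\Gamma$. Both $Q$ and $M$ are polynomials in these tensors, so their sampling error is $O^*(n^{-1/2})$. ∎

The rest of the proof of Theorem 3.1 is deterministic. It uses only the conclusions of Lemmas A.2, A.3 and C.1.

### C.2 Induction hypotheses

Interpolate the iterates linearly in $t$. While all weights are $O^*(1)$, we have $\dot W=-\nabla L(W)+O^*(\eta)$.

If $r$ is matched to $k$, set
$$\theta_r=\langle u_r,e_k\rangle,\qquad D_r=u_r-\theta_re_k,\qquad\theta_r^*=\kappa_k^{1/3}.$$
Call $r$ *active* from the first time $a_r$ at which $\theta_r=\varepsilon$. For an unmatched neuron, set $\theta_r=0$, $D_r=u_r$ and $a_r=\infty$. Define $\gamma_k=c_k-\lambda_k\theta_r^3$ if the neuron $r$ matched to $k$ is active, and $\gamma_k=c_k$ otherwise.

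Let $\bar t\le t_2$ be the largest time such that the following hold on $[0,\bar t]$.

- **(H1)** $\|V\|^2\le\varepsilon^2\sigma_0$.
- **(H2)** $\|D_r\|\le\varepsilon^2$ for all $r$, and $\theta_r(0)/2\le\theta_r\le2\theta_r^*$ for matched $r$.
- **(H3)** $\|D_r\|\le\varepsilon^{-1/4}\sigma_0+\varepsilon\theta_r$ whenever $t\le a_r$.

By Lemma A.2, these inequalities are strict at $t=0$. We show that they are strict on $[0,\bar t]$, which forces $\bar t=t_2$ by continuity. All times in Sections C.2–C.5 are at most $\bar t$.

Let $T^{(i)}$ be the component of $T$ in $\mathcal S_i$. Differentiating $\sum_r(u_r+sv_r)^{\otimes3}$ at $s=1$ gives $3\sum_r\mathrm{Sym}(w_r\otimes w_r\otimes v_r)=\sum_iiT^{(i)}$. Lemma C.1 then yields
$$\frac12\frac{d}{dt}\|V\|^2=-\frac13\sum_{i\ge1}i\,\langle T^{(i)},QT^{(i)}\rangle+O^*(\eta)\le O^*(\eta).$$
Thus $\|V\|^2\lesssim\sigma_0^2d+\eta t_2\lesssim\varepsilon^3\sigma_0$, and (H1) is strict.

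Since $\|T^{(i)}\|\lesssim\|V\|^i$, projecting the gradient onto $H$ gives
$$\dot u_r=(M-QT^{(0)})[u_r,u_r]+O^*\big(\|V\|^2\|u_r\|+\|V\|^4+\eta\big).\tag{7}$$
Inactive neurons have $\|u_r\|\le2\varepsilon$. By (H2) and (6), $M-QT^{(0)}=\sum_k\gamma_ke_k^{\otimes3}+O^*(\varepsilon^2)$, with $|\gamma_k|\lesssim1$. Using (H1) in (7), we obtain
$$\dot u_r=\sum_k\gamma_k\langle u_r,e_k\rangle^2e_k+O^*\big(\varepsilon^2(\sigma_0^2+\|u_r\|^2)\big).\tag{8}$$

### C.3 First stage

**Lemma C.2.** *Let $r$ be matched to $k$. For $t\le a_r$,*
$$|\dot\theta_r-c_k\theta_r^2|\le\varepsilon c_k\theta_r^2,\qquad t\le\tau_r+\Delta/8,\qquad\int_0^t\theta_r^2\lesssim\theta_r(t).$$
*If $a_r\le\bar t$, then $|a_r-\tau_r|\le\Delta/8$.*

*Proof.* Lemma A.2 and (H2) give $\sigma_0\lesssim\theta_r$. By (H3), $\|u_r\|^2\lesssim\varepsilon^{-1/2}\theta_r^2$. Since $\gamma_k=c_k$ before activation, (8) becomes $\dot\theta_r=c_k\theta_r^2+O^*(\varepsilon^{3/2}\theta_r^2)$. This gives the first and third claims. Integrating the derivative of $1/\theta_r$ gives
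$$\Big|\frac1{c_k\theta_r(t)}-(\tau_r-t)\Big|\le\varepsilon t_2 .$$
The other claims follow from $\theta_r>0$, $\theta_r(a_r)=\varepsilon$ and $\varepsilon t_2+G/\varepsilon\le\Delta/8$. ∎

### C.4 Second stage

Define $I_k(t)=\int_0^t\gamma_k/c_k$.

**Lemma C.3.** *An active neuron $r$, matched to $k$, satisfies $\varepsilon\le\theta_r<2\theta_r^*$. From time $a_r+O^*(1/\varepsilon)$ onward, $\theta_r\ge\theta_r^*/2$ and $|\gamma_k|\lesssim\varepsilon^2$. For every $k$ and $t$,*
$$|I_k(t)-\min(t,\tau^k)|\le\Delta/4.\tag{9}$$

*Proof.* While $\theta_r\ge\varepsilon/2$, we have $\|u_r\|\le2\theta_r$ and $\sigma_0\le\theta_r$. So (8) reads
$$\dot\theta_r=\theta_r^2(\gamma_k+e),\qquad|e|\le\beta,$$
for a constant $\beta$ with $\varepsilon^2\le\beta\lesssim\varepsilon^2$. Thus $\theta_r$ increases when $\gamma_k>\beta$ and decreases when $\gamma_k<-\beta$. It follows that $\theta_r\ge\varepsilon$ and $\gamma_k\ge-\beta$, and hence $\theta_r<2\theta_r^*$.

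Below $\theta_r^*/2$ we have $\dot\theta_r\ge c_k\theta_r^2/2$. That level is therefore passed for good within time $2G/\varepsilon$. Afterwards, $\dot\gamma_k\le-\frac32\lambda_k\theta_r^4\gamma_k$ as long as $\gamma_k\ge2\beta$. After a further time $O^*(\log(1/\varepsilon))$, the residual $\gamma_k$ stays in $[-\beta,2\beta]$.

Finally, $I_k(t)=t$ for $t\le a_r$, and $I_k(t)=a_r+O^*(1/\varepsilon+\varepsilon^2t_2)$ for $t>a_r$. This error is at most $\Delta/8$, so Lemma C.2 gives (9). ∎

The bounds on $\theta_r$ in (H2) are therefore strict.

### C.5 Transverse directions

**Lemma C.4.** *For every $r$ and $t\le a_r$, we have $\|D_r\|\lesssim\sigma_0+\varepsilon^2\theta_r$.*

*Proof.* First consider the period in which $\theta_r\le\varepsilon^{-1/2}\sigma_0$. For an unmatched neuron, this is the whole interval. By (H3) and Lemma C.2, the norm of the error term in (8) has integral
$$O^*\big(\varepsilon^2(\varepsilon^{-1/2}\sigma_0^2t_2+\theta_r)\big)=O^*(\varepsilon^{3/2}\sigma_0).\tag{10}$$
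In particular, the part of $u_r$ orthogonal to all $e_k$ remains $O^*(\sigma_0)$.

Let $l$ be a component not matched to $r$, and put $z=\langle u_r,e_l\rangle$. As long as $|z|\ge G^{-12}\sigma_0$, dividing (8) by $z^2$ and using (10) gives
$$\Big|\frac1{z(t)}-c_l\big(\tau_{rl}-I_l(t)\big)\Big|\le O^*(\varepsilon^{3/2}/\sigma_0)\le\frac{c_l\Delta}4.\tag{11}$$
This implies $|1/z|\le G(G^8+G^{10}+1)/\sigma_0<G^{12}/\sigma_0$. The lower bound on $|z|$ holds initially by Lemma A.2, so it persists.

We claim that $|\tau_{rl}-I_l(t)|\ge\Delta/2$. If $\tau_{rl}<0$, then $\tau_{rl}\le-\Delta$, while $I_l\ge-\Delta/4$ by (9). If $\tau_{rl}>0$, the pair $(r,l)$ was rejected. Then (9), Lemma C.2 and (2) give
$$I_l(t)\le\min(\tau_r,\tau^l)+\tfrac38\Delta\le\tau_{rl}-\tfrac58\Delta .$$
This proves the claim. By (11), $|z|\le4/(c_l\Delta)\lesssim\sigma_0$. Hence $\|D_r\|\lesssim\sigma_0$ during this period.

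By Lemma C.2, the remaining period before activation lasts $O^*(\varepsilon^{1/2}/\sigma_0)$. During it, (8) and (H3) give $\|\dot D_r\|\lesssim\varepsilon^{-1/2}\sigma_0^2+\varepsilon^2\theta_r^2$. The integral of this bound is $O^*(\sigma_0+\varepsilon^2\theta_r)$. ∎

Thus (H3) is strict, and $\|D_r\|\lesssim\varepsilon^3$ up to and including activation.

**Lemma C.5.** *The sum $Z=\sum_{r\text{ active}}\|D_r\|^2$ satisfies $Z\lesssim\varepsilon^5$.*

*Proof.* All sums over $r$ below run over active neurons, and $k(r)$ denotes the component matched to $r$. Let
$$T_1=3\sum_r\theta_r^2\,\mathrm{Sym}(e_{k(r)}\otimes e_{k(r)}\otimes D_r).$$
The summands are orthogonal, because two copies of $e_k$ and two copies of $e_{k'}$ must share one of the three slots. Since $D_r\perp e_{k(r)}$,
$$\|T_1\|^2=3\sum_r\theta_r^4\|D_r\|^2.$$
By (H2), $T^{(0)}=\sum_r\theta_r^3e_{k(r)}^{\otimes3}+T_1+O^*(\varepsilon^3)$. Together with (6), this gives
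$$M-QT^{(0)}=\sum_l\gamma_le_l^{\otimes3}-QT_1+E,\qquad\|E\|\lesssim\varepsilon^3.$$

Take the inner product of (7) with $D_r$ and sum over $r$. The error term in (7) contributes $O^*(\varepsilon^7)$. The diagonal tensor contributes
$$\sum_r\sum_{l\ne k(r)}\gamma_l\langle D_r,e_l\rangle^3=O^*(\varepsilon^6).$$
Also $\sum_r\mathrm{Sym}(u_r\otimes u_r\otimes D_r)=T_1/3+O^*(\varepsilon^4)$. The remaining contribution is therefore
$$\big\langle E-QT_1,\ T_1/3+O^*(\varepsilon^4)\big\rangle\le-\frac{\|T_1\|^2}{3G}+O^*\big(\varepsilon^3\|T_1\|+\varepsilon^7\big)\le-\frac{\|T_1\|^2}{6G}+O^*(\varepsilon^6).$$
Between activations, we conclude that
$$\dot Z\le-\frac1G\sum_r\theta_r^4\|D_r\|^2+O^*(\varepsilon^6).$$

By Lemma C.3, all active neurons have $\theta_r\ge\theta_r^*/2$ outside a set of times of measure $O^*(1/\varepsilon)$. Outside that set, $Z$ decreases whenever it exceeds a level $O^*(\varepsilon^6)$. On that set, $Z$ gains $O^*(\varepsilon^5)$ in total. By Lemma C.4, each of the at most $N$ activations adds $O^*(\varepsilon^6)$. Since $Z(0)=0$, the claim follows. ∎

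This makes (H2) strict, so $\bar t=t_2$.

### C.6 Convergence: proof of Theorem 3.1

By Lemmas A.2 and C.2, every matched neuron is active by time $2G^8/\sigma_0$. For $t\in[t_1,t_2]$, Lemma C.3 gives $|\gamma_k|\lesssim\varepsilon^2$, and hence $|\theta_r-\theta_r^*|\lesssim\varepsilon^2$. Together with (H1), (H2) and Lemma A.3, this proves the first statement.

The minimizer of $L$ over all symmetric tensors is $T^*=Q^{-1}M$. By (6), $T^*=\sum_k\kappa_ke_k^{\otimes3}+O^*(\varepsilon^3)$. At the first iteration $j_1$ after time $t_1$, the excess loss $\frac16\langle T-T^*,Q(T-T^*)\rangle$ is therefore $O^*(\varepsilon^4)$.

On the ball $\|W\|\le2\eta^{-1/6}$, the Hessian of $L$ is $O^*(\eta^{-2/3})$ and every step has length less than one. Steps that start at distance at least one from the boundary thus satisfy
$$L(W^{j+1})\le L(W^j)-\|W^{j+1}-W^j\|^2/(2\eta).$$
By Cauchy–Schwarz, $\|W^j-W^{j_1}\|^2\le\eta j\cdot O^*(\varepsilon^4)\le\eta^{-1/3}$ as long as $\eta j\le\eta^{-1/3}$. By induction, the iterates stay well inside the ball and the loss does not increase. Since $Q\succeq G^{-1}$, we obtain $\|T-T^*\|\lesssim\varepsilon^2$ throughout. ∎

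### C.7 Downstream classification

For patch data, (5) and Theorem 3.1 show that every image of norm $O^*(1)$ satisfies
$$\mathcal E_y(x)=\|x\|^2-\mathcal G_y(x)+b_y+O^*(\varepsilon^2),\tag{12}$$
where
$$\mathcal G_y(x)=\sum_{p,k}\Big[(1-4\nu_2\kappa_k^2)z_{pk}^2-(\kappa_kz_{pk}^2-z_{pk})^2\Big],\qquad b_y=2P\nu_4\sum_k\kappa_k^2 .$$
Here $z_{pk}=\langle x^{(p)},e_k\rangle$, and $k$ ranges over the components of class $y$.

**Lemma C.6.** *Let $x_0$ consist of feature patches and zero patches, and put $A=A_y(x_0)$. Suppose the coordinate arrays $(z_{pk})$ of $x$ and $x_0$ are within distance $R$. Then $\mathcal G_y(x)\le(\sqrt A+R)^2$.*

*Suppose also that $R\le\sqrt A$, that all $\kappa_k\le\bar\kappa$ with $4\nu_2\bar\kappa^2\le1$, and that $\phi_k\ge1-\omega$ for the components occurring in $x_0$. Then*
$$\mathcal G_y(x)\ge(1-4\nu_2\bar\kappa^2)(\sqrt A-R)^2-(\omega\sqrt A+R+\bar\kappa R^2)^2 .$$

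*Proof.* The norm of $(z_{pk})$ is within $R$ of $\sqrt A$, which gives the upper bound. Write an entry as $z=z_0+\delta$, with $z_0\in\{0,\rho_k\}$. Then
$$\kappa_kz^2-z=(\phi_k-1)z_0+(2\kappa_kz_0-1)\delta+\kappa_k\delta^2 .$$
Since $0\le\kappa_kz_0\le1$, the array of these numbers has norm at most $\omega\sqrt A+R+\bar\kappa R^2$. ∎

**Proof of Theorem 3.2.** We have $p_k\ge1/(nP)$ and $\nu_2\le\sqrt{\nu_4}\le\chi\rho_{\min}^2$. By (1), we may take $\omega=5\chi$ and $\bar\kappa=1/\rho_{\min}$. Then $4\nu_2\bar\kappa^2\le4\chi$ and $0\le b_y\le2\chi^2\rho_{\min}^2$. Let $x_0$ be $x$ with its noise patches set to zero. By Lemma A.1, these patches contribute $O^*(\varepsilon^3)$ to $R$.

*Part 1.* Lemma C.6 gives $(1-4\chi-25\chi^2)A_y\le\mathcal G_y\le A_y$, up to $O^*(\varepsilon^3)$. Insert this into (12).

*Part 2.* Let $A=A_y(x)$, so that $A\ge\rho_{\min}^2$. Including the perturbation, we have $R\le0.17\rho_{\min}^{1/2}A^{1/4}$. Hence $R\le0.17\sqrt A$ and $\bar\kappa R^2\le0.03\sqrt A$. Lemma C.6 gives
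$$\mathcal G_y\ge(0.96\cdot0.83^2-0.25^2)A>0.59A,\qquad\mathcal G_{-y}\le0.67^2A<0.45A .$$
The remaining terms of (12) change the comparison by less than $0.01A$. So $\mathcal E_y<\mathcal E_{-y}$.

*Part 3.* By Theorem 3.1, $\widetilde F_y=\sum_{p,k}z_{pk}^2+O^*(\varepsilon^2)$. Components shared by the two classes cancel in $\widetilde F_y-\widetilde F_{-y}$. Let $A'_{\pm y}$ be $A_{\pm y}$ minus the shared energy. Concavity of the square root gives
$$\sqrt{A'_y}-\sqrt{A'_{-y}}\ge\sqrt{A_y}-\sqrt{A_{-y}}.$$
Let $a$ and $b$ be the norms of the coordinates of the perturbed image along the components exclusive to $y$ and to $-y$. These two sets of directions are orthogonal. A displacement of norm $R$ thus lowers $a-b$ by at most $\sqrt2R$. Within the stated radius, $a-b\ge\sqrt\varepsilon$. Hence $a^2-b^2\ge\varepsilon$, which exceeds the error $O^*(\varepsilon^2)$. ∎

**Proof of Corollary 3.5.** Condition 3.1 holds with $\Gamma=d^5$, $\varepsilon=\Gamma^{-C}$, $n=\lceil\varepsilon^{-7}\rceil$, $\sigma_0=\varepsilon^3/d$ and $\eta=\sigma_0^4$. The number of steps $\lceil t_1/\eta\rceil$ is polynomial in $d$. As $K\to\infty$, we have $c_k\to2/\sqrt3$ and $\lambda_k\to22/3$. So $\kappa_k^{1/3}\in[0.53,0.55]$ for large $K$.

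With probability $1-2^{-\Omega(K)}$, a test point has $\|x\|\le d$ and $|g_k|\le K/10$ for all $k$. Then $s_k\ge1.6$ if $B_k=1$, and $s_k<0$ if $B_k=0$. By Theorem 3.1, the response of neuron $r(k)$ exceeds $0.8$ in the first case and is below $0.1$ in the second. Unmatched neurons respond with less than $0.1$.

Subtracting the initial output replaces $M$ by $M+QT(0)$, a change of $O^*(\sigma_0^3)$. Since $H=\mathbb R^d$, the conclusions of Lemma C.1 still hold, and the deterministic argument is unchanged. ∎

**Proof of Corollary 3.6.** Use the counting event of Section B.1. Here $\nu_4=1/(400K)$ and $4\nu_2\le10^{-3}$. There are three kinds of components.

- A shape has $p_k\ge1/(8K)$. By (1), $0.96\le\phi_k=\kappa_k\le1$.
- The texture has $\kappa_k\le c_k/(2\nu_4)=200K\rho^3/3\le1$.
- A noise patch has $p_k\le1/n$ and $\rho_k^3\le3$, so $\kappa_k\le600K/n\le1$.

Hence $\sum_k\kappa_k^2\le K+1+n(600K/n)^2\le2K$, and $0\le b_y\le0.03$.

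Let $x_0$ retain only the shape, and let $y$ be its class. Then $A_y(x_0)=1$ and $A_{-y}(x_0)=0$. The perturbation, the texture and the fresh noise together give $R\le1/3+\rho+O^*(\varepsilon^3)\le0.34$. Lemma C.6, with $\bar\kappa=1$ and $\omega=0.04$, yields
$$\mathcal G_y\ge0.999\cdot0.66^2-(0.04+0.34+0.34^2)^2>0.18,\qquad\mathcal G_{-y}\le0.34^2<0.12 .$$
By (12), $\mathcal E_{-y}-\mathcal E_y\ge0.03-O^*(\varepsilon^2)>0$. ∎
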